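\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}

\begin{document}
\title{On extension of moving sets with Lipschitz projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider closed convex subsets of a Hilbert space, indexed by an arbitrary subset of a $d$-dimensional normed space, such that the projections of given points onto them are Lipschitz in the parameter. We prove that the family extends to the whole parameter space, with the Lipschitz constant multiplied by $O(d)$. For $d=1$ the constant is preserved exactly, and a polyhedral moving set with closed domain has a polyhedral extension with any factor $1+\eta$, $\eta>0$. The factor $1$ is impossible for polyhedral extensions and for $d=2$. For infinite-dimensional parameters an extension need not exist.
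\end{abstract}
\maketitle

\section{Introduction}

The projection $P_A(v)$ onto a closed convex subset $A$ of a real Hilbert space $\HH$ is nonexpansive in $v$. As a function of $A$, with the bounded Hausdorff distance, it is only H\"older continuous with exponent $1/2$ \cite{AW}. Lipschitz dependence of the projection on a parameter is therefore a special property. Conditions for it can be found in \cite{BR,CFP,MAC,MNP,Yen}.

Let $\DD$ be a nonempty subset of a normed space $\GG$. A \emph{moving set} is a multifunction $\CC:\DD\rightrightarrows\HH$ with nonempty closed convex values $C(p)$. We write $P(v,p):=P_{C(p)}(v)$. A moving set is \emph{polyhedral} if
\begin{equation}\label{poly}
C(p)=\{x\in\HH\mid \ip{x}{g_i(p)}\le f_i(p),\ i=1,\dots,m\}
\end{equation}
with locally Lipschitz $f_i:\DD\to\R$ and $g_i:\DD\to\HH$. An equation counts as two inequalities. For polyhedral moving sets with a stable representation satisfying the relaxed constant rank constraint qualification (RCRCQ), Bednarczuk and Rutkowski \cite{BR} proved the local estimate
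\begin{equation}\label{BRest}
\|(v_1-v_2)-2[P(v_1,p_1)-P(v_2,p_2)]\|\le\|v_1-v_2\|+\ell^0\|p_1-p_2\|.
\end{equation}

Their theorem places no restriction on $\DD$, which may be a convergent sequence or a Cantor set. This suggests the following question. \emph{Is every moving set satisfying \eqref{BRest} on $\DD$ the restriction of a moving set satisfying such an estimate on the whole of $\GG$?} To make it precise, for $L>0$ put
\[
W_L(\CC):=\{v\in\HH\mid P(v,\cdot)\text{ is $L$-Lipschitz on }\DD\}.
\]
By \eqref{firm} below, \eqref{BRest} holds on $W\times\DD$ if and only if $W\subset W_{\ell^0/2}(\CC)$. An \emph{extension} of $\CC$ is a moving set $\tilde\CC:\GG\rightrightarrows\HH$ with $\tilde C(p)=C(p)$ for $p\in\DD$. We look for an extension with $W_L(\CC)\subset W_{cL}(\tilde\CC)$ and a controlled factor $c$.

Even for $\DD=\{0,1\}$, neither interpolation of the data nor Minkowski interpolation of the sets gives a bounded factor.

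\begin{example}
Let $0<\varepsilon<1/2$, $v=(1/2,1)$ and
\[
C(t)=\{x\in\R^2\mid x_2\le0,\ \varepsilon x_1+x_2\le\varepsilon t\},\qquad t\in[0,1].
\]
The data are affine in $t$, and $C(t)=(1-t)C(0)+tC(1)$. The points $P(v,1)=(1/2,0)$ and $P(v,0)=v-\frac{1+\varepsilon/2}{1+\varepsilon^2}(\varepsilon,1)$ are at distance $O(\varepsilon)$. However, for $t\in[1/2-\varepsilon,1/2]$ the projection $P(v,t)=(t,0)$ moves with speed $1$.
\end{example}

Known extension theorems do not answer the question. Convex-valued maps can be extended in the Hausdorff distance \cite{BC,Hyp}, but this yields only H\"older continuous projections. Johnson, Lindenstrauss and Schechtman \cite{JLS} extend Banach-space-valued Lipschitz maps from subsets of a $d$-dimensional space with factor $O(d)$; see also \cite{LN}. Applied to $p\mapsto P(\cdot,p)$, their method produces averages of projections. These are proximal mappings \cite{BGLW}, but they are projections only in exceptional cases, which are described in \cite[Theorem 4.3]{BBW}. We have not found the extension problem for projections in the literature.

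We show that the answer is positive whenever $d=\dim\GG$ is finite, with $c=O(d)$ independently of $\HH$. Thus the theorem of \cite{JLS} remains true within the nonconvex class of projections. For $d=1$ we obtain $c=1$ and, on closed domains, $c=1+\eta$ within the class \eqref{poly}. No constraint qualification or boundedness is assumed, and nothing is required of the shape of $W_L(\CC)$.

Two constructions are used. The first is the kernel average of Bauschke and Wang \cite{BW}, taken with an indicator function as the kernel. The second modifies the sublevel sets of the proximal average \cite{BGLW}, and is combined with weights of the type used in \cite{JLS,LN}. The modification and the estimates for projections onto both averages are the new ingredients.

Section \ref{s:facts} collects standard facts. Sections \ref{s:two} and \ref{s:tilt} treat the two averages. Section \ref{s:main} contains the extension results (Theorems \ref{t:main}, \ref{t:line} and \ref{t:poly}) and the examples which delimit them. Section \ref{s:concl} states what remains open. The weights are constructed in the Appendix.

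\section{Underlying facts}\label{s:facts}

We denote by $\BB$ the closed unit ball and by $N(x;A)$ the normal cone to a nonempty closed convex set $A$ at $x\in A$. The mapping $N(\cdot;A)$ is monotone, and $x=P_A(v)$ if and only if $v-x\in N(x;A)$. Consequently,
\begin{gather}
\|(v_1-v_2)-2[P_A(v_1)-P_A(v_2)]\|\le\|v_1-v_2\|,\label{firm}\\
\|x-P_A(v)\|^2\le\|x-v\|^2-\|P_A(v)-v\|^2\quad\text{for }x\in A.\label{pyth}
\end{gather}
If $u_t=(1-t)u_0+tu_1$ and $y_t=(1-t)y_0+ty_1$, then
\begin{equation}\label{ident}
(1-t)\ip{u_0}{y_0}+t\ip{u_1}{y_1}=\ip{u_t}{y_t}+t(1-t)\ip{u_1-u_0}{y_1-y_0}.
\end{equation}
A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. We also use Hardy's inequality in the form
\begin{equation}\label{hardy}
\int_0^2\Big(\int_\tau^2\frac{b(s)}{s}\,ds\Big)^2d\tau\le4\int_0^2b(s)^2\,ds .
\end{equation}

\begin{proposition}\label{p:closure}
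If $W_L(\CC)\neq\emptyset$, then $\CC$ can be extended to the closure of $\DD$ without changing $W_L(\CC)$.
\end{proposition}
\begin{proof}
Let $p\in\operatorname{cl}\DD\setminus\DD$. For $v\in W_L(\CC)$, the limit $x_v$ of $P(v,p')$ as $p'\to p$ in $\DD$ exists. Passing to the limit gives $\ip{v-x_v}{x_w-x_v}\le0$ for all $v,w\in W_L(\CC)$. Let $C(p)$ be the closed convex hull of the points $x_w$. Then $P(v,p)=x_v$, so $P(v,\cdot)$ remains $L$-Lipschitz.
\end{proof}

\section{Averages of two sets}\label{s:two}

Let $A_0,A_1,Q\subset\HH$ be nonempty, closed and convex, with $Q$ bounded. For $0<t<1$ put
\begin{equation}\label{avg}
A_t:=\{(1-t)a_0+ta_1\mid a_0\in A_0,\ a_1\in A_1,\ a_1-a_0\in Q\}.
\end{equation}
This set is convex. It is closed by weak compactness, since the pairs $(a_0,a_1)$ representing a convergent sequence are bounded.

\begin{proposition}\label{p:two}
Let $\rho>0$, $\beta\ge0$ and $\rho\BB\subset Q\subset\sqrt{\rho^2+\beta^2}\,\BB$. If $\|P_{A_1}(v)-P_{A_0}(v)\|<\rho-\beta$, then the sets $A_t$ are nonempty and $t\mapsto P_{A_t}(v)$ is $(\rho+\beta)$-Lipschitz on $[0,1]$.
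\end{proposition}
\begin{proof}
Put $b_j=P_{A_j}(v)$ for $j=0,1$, and $e=b_1-b_0$. Then $e\in\operatorname{int}Q$, so $A_t\ne\emptyset$. It suffices to compare $t\in(0,1)$ with $s\in[0,1]$. Write $x=P_{A_t}(v)=(1-t)a_0+ta_1$ as in \eqref{avg}, and let $z=a_1-a_0$.

The vector $((1-t)(v-x),t(v-x))$ is normal at $(a_0,a_1)$ to
\[
Z:=(A_0\times A_1)\cap\{(a_0',a_1')\mid a_1'-a_0'\in Q\}.
\]
The pair $(b_0,b_1)$ lies in the first set and in the interior of the second. By the sum rule for normal cones, there is $w\in N(z;Q)$ such that
\[
v-x+tw\in N(a_0;A_0),\qquad v-x-(1-t)w\in N(a_1;A_1).
\]
For $s\in[0,1]$ put $a_s=x+(s-t)z\in A_s$ and $n_s=v-x-(s-t)w$. We claim that $n_s\in N(a_s;A_s)$. For $s=0,1$ this has just been shown. For $0<s<1$ and $(a_0',a_1')\in Z$, identity \eqref{ident} gives
\begin{align*}
\ip{n_s}{(1-s)a_0'+sa_1'-a_s}={}&(1-s)\ip{n_0}{a_0'-a_0}+s\ip{n_1}{a_1'-a_1}\\
&+s(1-s)\ip{w}{a_1'-a_0'-z}\le0 .
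\end{align*}
Hence $P_{A_s}(v+(s-t)(z-w))=x+(s-t)z$, and \eqref{firm} yields
\begin{equation}\label{speed}
\|P_{A_s}(v)-x\|\le\tfrac12|s-t|\,(\|z+w\|+\|z-w\|).
\end{equation}

Next apply \eqref{ident} with $u_j=a_j-b_j$ and $y_j=n_j-(v-b_j)$. Its left-hand side is nonnegative by monotonicity, and $y_t=-u_t$. Therefore $\ip{z-e}{w-e}\le0$, that is, $\|z+w-2e\|\le\|z-w\|$. In particular,
\begin{equation}\label{diff}
\|z+w\|-\|z-w\|\le2\|e\|<2(\rho-\beta).
\end{equation}

If $w=0$, the assertion follows from \eqref{speed}, since $\|z\|\le\rho+\beta$. Otherwise let $\omega=w/\|w\|$. From $\rho\omega\in Q$ and $w\in N(z;Q)$ we get $\ip{z}{\omega}\ge\rho$, so $\|z-\rho\omega\|^2\le\|z\|^2-\rho^2\le\beta^2$. Thus $\|z\pm w\|$ differs from $|\rho\pm\|w\||$ by at most $\beta$. Now \eqref{diff} forces $\|w\|<\rho$. Hence $\|z+w\|+\|z-w\|\le2\rho+2\beta$, and \eqref{speed} completes the proof.
\end{proof}

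\begin{corollary}\label{c:ball}
Let $Q=\varepsilon\BB$, $\varepsilon>0$. If $\|P_{A_1}(v)-P_{A_0}(v)\|\le\varepsilon$, then the sets $A_t$ are nonempty and $t\mapsto P_{A_t}(v)$ is $\varepsilon$-Lipschitz on $[0,1]$.
\end{corollary}
\begin{proof}
Nonemptiness is clear. Let $A_t^k$ be defined by $Q=(\varepsilon+1/k)\BB$. These sets decrease, and their intersection is $A_t$ by weak compactness. Their distances from $v$ increase and are at most $\operatorname{dist}(v,A_t)$. By \eqref{pyth}, the points $P_{A_t^k}(v)$ form a Cauchy sequence, whose limit must be $P_{A_t}(v)$. Apply Proposition \ref{p:two} with $\beta=0$ and let $k\to\infty$.
\end{proof}

For polyhedra we replace the ball by a polytope. Put
\[
M(m,\eta):=\big(2m+(13/\eta)^{2m}\big)^{2m+1}.
\]

\begin{proposition}\label{p:poly}
Let $A_j=\{x\mid\ip{x}{g_i^j}\le f_i^j,\ i=1,\dots,m\}$, $j=0,1$, be nonempty. Let $\varepsilon>0$ and $0<\eta\le1$. There are sets $A_t$, $0<t<1$, with the following properties.
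\begin{enumerate}[(i)]
\item If $\|P_{A_1}(v)-P_{A_0}(v)\|\le\varepsilon$, then the sets $A_t$ are nonempty and $t\mapsto P_{A_t}(v)$ is $(1+\eta)\varepsilon$-Lipschitz on $[0,1]$.
\item The sets $A_t$ are described by one system of at most $M(m,\eta)$ linear inequalities, whose data are polynomials in $t$.
\item For $x\in A_t$ and $i=1,\dots,m$,
\[
\ip{x}{(1-t)g_i^0+tg_i^1}\le(1-t)f_i^0+tf_i^1+2\varepsilon t(1-t)\|g_i^1-g_i^0\|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $E$ be the span of all $g_i^j$, so that $\dim E\le2m$. Choose an $\eta/6$-net $\omega_1,\dots,\omega_n$ of the unit sphere of $E$ with $n\le(13/\eta)^{2m}$. Put $\beta=\eta\varepsilon/3$, $\rho=\varepsilon+2\beta$ and
\[
Q=\{z\in E\mid\ip{z}{\omega_k}\le\rho,\ k=1,\dots,n\}.
\]
Then $\rho\BB\cap E\subset Q$. For $z\in Q$ we have $(1-\eta^2/72)\|z\|\le\rho$. Since $\beta/\rho\ge\eta/5$, this gives $\|z\|^2\le\rho^2+\beta^2$. Define
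\begin{equation}\label{lift}
A_t=\{x\in\HH\mid x-tz\in A_0\text{ and }x+(1-t)z\in A_1\text{ for some }z\in Q\}.
\end{equation}
This is the sum of $E^\perp$ and the average \eqref{avg} of $A_0\cap E$ and $A_1\cap E$. Hence (i) follows from Proposition \ref{p:two}, applied in $E$. Property (iii) follows from \eqref{ident}, because $Q\subset2\varepsilon\BB$.

To prove (ii), eliminate $z$ from \eqref{lift} by the Farkas lemma. Write the multipliers of the three groups of inequalities as $(1-t)y_i^0$, $ty_i^1$ and $t(1-t)y_k^2$. We find that $x\in A_t$ if and only if
\[
(1-t)\sum_iy_i^0\big(\ip{x}{g_i^0}-f_i^0\big)+t\sum_iy_i^1\big(\ip{x}{g_i^1}-f_i^1\big)\le t(1-t)\rho\sum_ky_k^2
\]
for all $y$ in the cone
\[
Y=\Big\{y\in\R_+^{2m+n}\ \Big|\ \sum_iy_i^0g_i^0=\sum_iy_i^1g_i^1+\sum_ky_k^2\omega_k\Big\}.
\]
This cone does not depend on $t$, and one inequality for each extreme ray suffices. An extreme ray is determined by its support, which has at most $\dim E+1$ elements. So there are at most $(2m+n)^{2m+1}$ extreme rays.
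\end{proof}

\section{Tilted averages and Lagrange multipliers}\label{s:tilt}

With several parameters, many sets have to be averaged at once. Let $C_i$, $i\in I$, be a finite or countable family of nonempty closed convex sets, and let $P_i=P_{C_i}$. By \emph{weights} we mean numbers $\lambda_i>0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\|P_i(v)\|^2<\infty$ for one, and hence every, $v\in\HH$.

Equip $\Omega=[0,2]\times I$ with the probability measure $\frac12d\tau\otimes\lambda$. Let $\E$ be the expectation and $\|\cdot\|_2$ the norm of $L^2(\Omega;\HH)$. Note that $\E\tau=1$ and $\E\tau^2=4/3$. For $\xi\in L^2(\Omega;\HH)$ put
\[
T\xi:=\E[\tau\xi],\qquad\sigma(\xi):=\|\xi-\E\xi\|_2=\min_{y\in\HH}\|\xi-y\|_2 .
\]
If $\zeta\in L^2(\Omega;\HH)$ does not depend on $\tau$, then
\begin{equation}\label{tilt}
\|T\xi-\E\xi\|=\|\E[(\tau-1)(\xi-\zeta)]\|\le\|\xi-\zeta\|_2/\sqrt3 .
\end{equation}
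In particular $\|T\xi-\E\xi\|\le\sigma(\xi)$, so $(\|T\xi\|^2+\sigma(\xi)^2)^{1/2}$ is an equivalent Hilbert norm. Let $S$ be the set of all $\xi\in L^2(\Omega;\HH)$ with $\xi(\tau,i)\in C_i$ almost everywhere. It is nonempty, closed and convex, and $P_S$ acts pointwise.

\begin{definition}
The \emph{tilted average} of the sets $C_i$ with weights $\lambda$ and radius $r>0$ is
\[
K_\lambda(r):=\{T\xi\mid\xi\in S,\ \sigma(\xi)\le r\}.
\]
\end{definition}

This set is convex, and it is closed by weak compactness. With $\E$ in place of $T$ it would be a sublevel set of the proximal average of the indicator functions of the $C_i$. The factor $\tau$ is introduced for the sake of Lemma \ref{l:key}.

Fix $v\in\HH$ and put
\[
\hat\xi(\tau,i)=P_i(v),\qquad\hat x=\E\hat\xi=T\hat\xi,\qquad\hat\sigma=\hat\sigma_\lambda(v)=\sigma(\hat\xi).
\]
Thus $K_\lambda(r)\ne\emptyset$ for $r\ge\hat\sigma$. For a multiplier $\mu\in(0,1]$, let $\xi_\mu$ be the unique solution of
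\begin{equation}\label{pen}
\text{minimize }\ \|T\xi-v\|^2+\mu\,\sigma(\xi)^2\ \text{ subject to }\ \xi\in S.
\end{equation}
Write $x_\mu=T\xi_\mu$, $y_\mu=\E\xi_\mu$, $\sigma_\mu=\sigma(\xi_\mu)$ and $u_\mu=(v-x_\mu)/\mu$. The necessary and sufficient optimality condition is
\begin{equation}\label{normal}
\tau(v-x_\mu)-\mu(\xi_\mu-y_\mu)\in N(\xi_\mu;S),
\end{equation}
or, equivalently,
\begin{equation}\label{opt}
\xi_\mu(\tau,i)=P_i(y_\mu+\tau u_\mu).
\end{equation}

\begin{lemma}\label{l:mono}
For $\mu,\nu\in(0,1]$,
\begin{gather}
\|x_\mu-\hat x\|^2+\mu\sigma_\mu^2\le3\hat\sigma\sigma_\mu,\label{m1}\\
\|x_\mu-x_\nu\|^2+\tfrac{\mu+\nu}2\,\sigma(\xi_\mu-\xi_\nu)^2\le\tfrac12(\nu-\mu)(\sigma_\mu^2-\sigma_\nu^2).\label{m2}
\end{gather}
In particular, $\sigma_1\le3\hat\sigma$, the function $\mu\mapsto\sigma_\mu$ is nonincreasing, and $\mu\mapsto\xi_\mu$ is locally Lipschitz on $(0,1]$.
\end{lemma}
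\begin{proof}
We have $\tau(v-\hat\xi)\in N(\hat\xi;S)$. By \eqref{normal} and monotonicity,
\[
0\le\E\ip{\xi_\mu-\hat\xi}{\tau(\hat x-x_\mu)+\tau(\hat\xi-\hat x)-\mu(\xi_\mu-y_\mu)}.
\]
The first of the three terms equals $-\|x_\mu-\hat x\|^2$. The function $\tau(\hat\xi-\hat x)$ has mean zero and norm $2\hat\sigma/\sqrt3$, so the second term is at most $2\hat\sigma\sigma_\mu/\sqrt3-\hat\sigma^2$. The third is at most $\mu\hat\sigma\sigma_\mu-\mu\sigma_\mu^2$. This proves \eqref{m1}.

Let $\bar\xi_\mu=\xi_\mu-y_\mu$. Monotonicity, applied to \eqref{normal} for $\mu$ and $\nu$, gives
\[
\|x_\mu-x_\nu\|^2+\E\ip{\bar\xi_\mu-\bar\xi_\nu}{\mu\bar\xi_\mu-\nu\bar\xi_\nu}\le0 .
\]
This is \eqref{m2}, because $\mu\bar\xi_\mu-\nu\bar\xi_\nu=\frac{\mu+\nu}2(\bar\xi_\mu-\bar\xi_\nu)+\frac{\mu-\nu}2(\bar\xi_\mu+\bar\xi_\nu)$. Hence $\sigma_\mu$ is nonincreasing, and so locally bounded. The right-hand side of \eqref{m2} is at most $\frac12|\nu-\mu|(\sigma_\mu+\sigma_\nu)\sigma(\xi_\mu-\xi_\nu)$, which gives the local Lipschitz property.
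\end{proof}

By itself, \eqref{m2} gives only H\"older dependence of $x_\mu$ on $\sigma_\mu$. The next lemma improves this to Lipschitz dependence. The idea is that, by \eqref{opt}, a change of $\mu$ acts essentially as a rescaling of $\tau$. So if $\xi_\mu$ varies slowly with $\mu$, it is almost independent of $\tau$, and then it is close to $\hat\xi$. A dot denotes the derivative in $\mu$.

\begin{lemma}\label{l:key}
Let $\mu\in(0,1)$ be a point of differentiability of $\mu\mapsto\xi_\mu$ with $\sigma_\mu>3\hat\sigma$. Then $\|\dot x_\mu\|\le44|\dot\sigma_\mu|$.
\end{lemma}
\begin{proof}
Put $\kappa=(\sigma_\mu|\dot\sigma_\mu|)^{1/2}$. By \eqref{m2} and \eqref{tilt},
\begin{equation}\label{der}
\|\dot x_\mu\|\le\kappa,\qquad\sigma(\dot\xi_\mu)\le\kappa/\sqrt\mu,\qquad\|\dot y_\mu\|\le\|\dot x_\mu\|+\sigma(\dot\xi_\mu)\le2\kappa/\sqrt\mu .
\end{equation}
We regard elements of $L^2(\Omega;\HH)$ as functions of $\tau$ with values in $L^2(I,\lambda;\HH)$, and denote the norm of the latter space by $|\cdot|$. The curve $\zeta(\tau)=(P_i(y_\mu+\tau u_\mu))_{i\in I}$ is Lipschitz and represents $\xi_\mu$. For $\nu\in(\mu,1]$,
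\[
y_\nu+\tau u_\nu=y_\mu+\frac{\tau\mu}{\nu}u_\mu+(y_\nu-y_\mu)-\frac\tau\nu(x_\nu-x_\mu).
\]
Since the $P_i$ are nonexpansive, \eqref{opt} gives
\[
|\zeta(\tau\mu/\nu)-\zeta(\tau)|\le|\xi_\nu(\tau)-\xi_\mu(\tau)|+\|y_\nu-y_\mu\|+\frac\tau\nu\|x_\nu-x_\mu\|.
\]
Divide by $\nu-\mu$, and let $\nu\downarrow\mu$ along a sequence for which the difference quotients of $\xi$ converge for almost every $\tau$. We obtain, almost everywhere,
\[
|\zeta'(\tau)|\le\kappa+\frac{\mu\,b(\tau)}{\tau},\qquad\text{where }b(\tau):=|\dot\xi_\mu(\tau)|+\|\dot y_\mu\|.
\]
By \eqref{der}, $(\E b^2)^{1/2}\le\sigma(\dot\xi_\mu)+2\|\dot y_\mu\|\le5\kappa/\sqrt\mu$. Integration yields
\[
|\zeta(\tau)-\zeta(2)|\le2\kappa+\mu\int_\tau^2\frac{b(s)}s\,ds .
\]
We use this bound twice, first with \eqref{hardy} and then at $\tau=\mu$ with the Cauchy--Schwarz inequality:
\[
\|\xi_\mu-\zeta(2)\|_2\le2\kappa+10\sqrt\mu\,\kappa\le12\kappa,\qquad|\zeta(\mu)-\zeta(2)|\le2\kappa+5\sqrt2\,\kappa\le10\kappa .
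\]
The first estimate and \eqref{tilt} give $\|x_\mu-y_\mu\|\le7\kappa$. Since $y_\mu+\mu u_\mu=v+y_\mu-x_\mu$, it follows that $|\zeta(\mu)-\hat\xi|\le7\kappa$. Altogether $\|\xi_\mu-\hat\xi\|_2\le29\kappa$, so $\sigma_\mu\le\hat\sigma+29\kappa$. As $\hat\sigma<\sigma_\mu/3$, we get $0<\sigma_\mu\le44\kappa$. Therefore
\[
\|\dot x_\mu\|\le\kappa=\sigma_\mu|\dot\sigma_\mu|/\kappa\le44|\dot\sigma_\mu|.\qedhere
\]
\end{proof}

We now estimate the dependence of the projection on the radius and on the weights.

\begin{proposition}\label{p:radius}
If $r\ge r'\ge3\hat\sigma_\lambda(v)$ and $r'>0$, then
\[
\|P_{K_\lambda(r)}(v)-\hat x\|\le r,\qquad\|P_{K_\lambda(r)}(v)-P_{K_\lambda(r')}(v)\|\le44(r-r').
\]
\end{proposition}
\begin{proof}
Whenever $\sigma_\mu\le r$, we have $x_\mu\in K_\lambda(r)$, and minimality in \eqref{pen} gives $\|x_\mu-v\|^2+\mu\sigma_\mu^2\le\|P_{K_\lambda(r)}(v)-v\|^2+\mu r^2$. By \eqref{pyth}, for arbitrary $v$ and $r$,
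\begin{equation}\label{gap}
\sigma_\mu\le r\quad\Longrightarrow\quad\|x_\mu-P_{K_\lambda(r)}(v)\|^2\le\mu(r^2-\sigma_\mu^2).
\end{equation}
Since $\sigma_1\le3\hat\sigma\le r$, we may define
\[
\mu(r)=\inf\{\mu\in(0,1]\mid\sigma_\mu\le r\},\qquad\mu_k(r)=\max\{\mu(r),1/k\}.
\]
If $\mu(r)>0$, then $\sigma_{\mu(r)}=r$ by continuity. So in all cases
\begin{equation}\label{approx}
\sigma_{\mu_k(r)}\le r,\qquad\mu_k(r)\,(r-\sigma_{\mu_k(r)})\to0,\qquad x_{\mu_k(r)}\to P_{K_\lambda(r)}(v).
\end{equation}
The first assertion now follows from \eqref{m1}. For $\mu_k(r)<\mu<\mu_k(r')$ we have $r'<\sigma_\mu\le r$. Integrating the estimate of Lemma \ref{l:key} over this interval gives $\|x_{\mu_k(r)}-x_{\mu_k(r')}\|\le44(r-r')$. Let $k\to\infty$.
\end{proof}

\begin{proposition}\label{p:weights}
Let $\lambda,\lambda'$ be weights with $|\lambda_i'-\lambda_i|\le\gamma\lambda_i$ for all $i$, where $0\le\gamma<1/3$. Let $r>0$ satisfy $r\ge3\hat\sigma_\lambda(v)$ and $(1-3\gamma)r\ge3\hat\sigma_{\lambda'}(v)$. Then
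\[
\|P_{K_\lambda(r)}(v)-P_{K_{\lambda'}(r)}(v)\|\le137\gamma r .
\]
\end{proposition}
\begin{proof}
Let $\mu=\mu_k(r)$ be as in \eqref{approx}, and write $\xi,x,y,u$ for $\xi_\mu,x_\mu,y_\mu,u_\mu$. Let $\E'$, $T'$, $\sigma'$ refer to $\lambda'$. The mapping
\[
h\mapsto\E'\big[P_i\big(y+\tau u+(1-\tau/2)h\big)\big]-y
\]
is a contraction of $\HH$ with constant $\E(1-\tau/2)=1/2$. Its value at $0$ is $(\E'-\E)(\xi-y)$, which has norm at most $\gamma r$. So it has a fixed point $h$ with $\|h\|\le2\gamma r$. Put
\[
y'=y+h,\quad u'=u-h/2,\quad\xi'(\tau,i)=P_i(y'+\tau u'),\quad x'=T'\xi',\quad v'=x'+\mu u'.
\]
Then $\E'\xi'=y'$. By \eqref{opt}, $\xi'$ solves \eqref{pen} for the weights $\lambda'$, the point $v'$ and the same $\mu$.

Pointwise, $\|\xi'-\xi\|\le(1-\tau/2)\|h\|$. Hence
\[
\|x'-x\|\le\|T'(\xi'-\xi)\|+\|(T'-T)(\xi-y)\|\le\tfrac13\|h\|+\tfrac2{\sqrt3}\gamma r\le2\gamma r,
\]
and $\|v'-v\|\le\|x'-x\|+\|h\|/2\le3\gamma r$. Moreover, $\sigma'(\xi)^2$ lies between $(1-\gamma)\sigma_\mu^2$ and $(1+\gamma)\sigma_\mu^2$, so
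\[
|\sigma'(\xi')-\sigma_\mu|\le\|h\|+\gamma\sigma_\mu\le3\gamma r.
\]
Let $r'=r+\sigma'(\xi')-\sigma_\mu$. Then $\sigma'(\xi')\le r'$ and $|r'-r|\le3\gamma r$. By \eqref{gap}, applied to $\lambda',v',r'$, and by \eqref{approx},
\[
\|x'-P_{K_{\lambda'}(r')}(v')\|^2\le4r\mu(r-\sigma_\mu)\to0\quad\text{as }k\to\infty .
\]
Both $r$ and $r'$ are positive and at least $3\hat\sigma_{\lambda'}(v)$. Nonexpansiveness and Proposition \ref{p:radius} give
\[
\|P_{K_{\lambda'}(r')}(v')-P_{K_{\lambda'}(r)}(v)\|\le3\gamma r+44\cdot3\gamma r=135\gamma r .
\]
Thus $\|x-P_{K_{\lambda'}(r)}(v)\|\le137\gamma r+o(1)$. Since $x\to P_{K_\lambda(r)}(v)$, the assertion follows.
\end{proof}

\section{Main results}\label{s:main}

In the three theorems below, $\CC:\DD\rightrightarrows\HH$ is a moving set and $L>0$ is such that $W_L(\CC)\neq\emptyset$. For an extension $\tilde\CC$ we write $\tilde P(v,p)=P_{\tilde C(p)}(v)$.

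\begin{theorem}\label{t:main}
Let $\dim\GG=d<\infty$. Then $\CC$ has an extension $\tilde\CC:\GG\rightrightarrows\HH$ such that
\[
W_L(\CC)\subset W_{cL}(\tilde\CC),\qquad c=5\cdot10^4\,d .
\]
\end{theorem}
\begin{proof}
By Proposition \ref{p:closure} we may assume that $\DD$ is closed, and we may assume that $\DD\ne\GG$. Let $\delta(p)=\operatorname{dist}(p,\DD)$. Take $p_i$ and $\lambda(p)$ from Lemma \ref{l:weights} (see Appendix), and let $C_i=C(p_i)$.

Fix $v\in W_L(\CC)$. For $p\notin\DD$, let $p^*$ be a point of $\DD$ nearest to $p$. By \eqref{w1},
\begin{equation}\label{spread}
\Big(\sum_i\lambda_i(p)\|P(v,p_i)-P(v,p^*)\|^2\Big)^{1/2}\le7L\delta(p).
\end{equation}
So $\lambda(p)$ are weights in the sense of Section \ref{s:tilt}, and $\hat\sigma_{\lambda(p)}(v)\le7L\delta(p)$. Define $\tilde C=C$ on $\DD$ and
\[
\tilde C(p)=K_{\lambda(p)}(r(p)),\qquad r(p)=22L\delta(p),\qquad p\notin\DD .
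\]
These sets are nonempty, closed and convex, and they do not depend on $v$.

By \eqref{spread} and Proposition \ref{p:radius}, $\|\tilde P(v,p)-P(v,p^*)\|\le29L\delta(p)$. For $p_0\in\DD$ we have $\delta(p)\le\|p-p_0\|$ and $\|p^*-p_0\|\le2\|p-p_0\|$. Hence
\[
\|\tilde P(v,p)-\tilde P(v,p_0)\|\le31L\|p-p_0\|\qquad\text{for }p_0\in\DD,\ p\in\GG .
\]

Now let $p\notin\DD$ and $p'\to p$. By \eqref{w2}, $|\lambda_i(p')-\lambda_i(p)|\le\gamma\lambda_i(p)$ for all $i$, with $\gamma=(16d+o(1))\|p'-p\|/\delta(p)$. For $p'$ close to $p$, both $(1-3\gamma)r(p)$ and $r(p')$ exceed $21L\delta(p')\ge3\hat\sigma_{\lambda(p')}(v)$. Propositions \ref{p:weights} and \ref{p:radius} give
\begin{align*}
\|\tilde P(v,p')-\tilde P(v,p)\|&\le137\gamma r(p)+44|r(p')-r(p)|\\
&\le(48224\,d+968+o(1))L\|p'-p\|.
\end{align*}
By Lemma \ref{l:pointwise}, $\tilde P(v,\cdot)$ is $cL$-Lipschitz on $\GG$.
\end{proof}

For one parameter there is no loss in the constant.

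\begin{theorem}\label{t:line}
Let $\GG=\R$. Then $\CC$ has an extension with $W_L(\tilde\CC)=W_L(\CC)$.
\end{theorem}
\begin{proof}
We may again assume that $\DD$ is closed. On a bounded component $(p_0,p_1)$ of $\R\setminus\DD$ put $\tilde C((1-t)p_0+tp_1)=A_t$, where $A_t$ is given by \eqref{avg} with $A_j=C(p_j)$ and $Q=L(p_1-p_0)\BB$. On an unbounded component, let $\tilde C$ be equal to the value of $C$ at its endpoint. For $v\in W_L(\CC)$, the mapping $\tilde P(v,\cdot)$ is $L$-Lipschitz on $\DD$ and, by Corollary \ref{c:ball}, on the closure of every component. Hence it is $L$-Lipschitz on $\R$. The opposite inclusion is obvious.
\end{proof}

\begin{theorem}\label{t:poly}
Let $\DD\subset\R$ be closed, let $\CC$ be given by \eqref{poly}, and let $0<\eta\le1$. Then $\CC$ has a polyhedral extension, given by at most $m+M(m,\eta)$ inequalities with locally Lipschitz data on $\R$, such that
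\[
W_L(\CC)\subset W_{(1+\eta)L}(\tilde\CC).
\]
\end{theorem}
\begin{proof}
Proceed as in the previous proof, using the sets $A_t$ of Proposition \ref{p:poly} with $\varepsilon=L(p_1-p_0)$. The inclusion follows from (i). It remains to describe $\tilde C$ by one system on $\R$.

Extend the $m$ given inequalities to each bounded component by the inequalities in (iii), and to each unbounded component as constants. They are valid on $\tilde C(p)$ for all $p$. The bounded components which meet a given bounded interval have their endpoints in a compact subset of $\DD$, on which $f_i$ and $g_i$ are bounded and Lipschitz. On such a component, the last term in (iii) has Lipschitz constant at most $2L\|g_i(p_1)-g_i(p_0)\|$ in $p$. Thus the extended data are locally Lipschitz.

Add $\lfloor M(m,\eta)\rfloor$ further inequalities, with zero data on $\DD$ and on the unbounded components. On a bounded component take the system from (ii), padded with inequalities $0\le0$, and multiply it by $\alpha t(1-t)$. Choose $\alpha>0$, depending on the component, so small that the resulting data are $1$-Lipschitz in $p$. These data vanish at the endpoints, so the added data are $1$-Lipschitz on $\R$. The combined system describes $\tilde C(p)$ for every $p$.
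\end{proof}

\begin{corollary}
Let $\dim\GG=d<\infty$, and suppose that \eqref{BRest} holds on $W\times U$ for nonempty sets $W\subset\HH$ and $U\subset\DD$, as in the conclusion of the main theorem of \cite{BR}. Then $\CC|_U$ has an extension satisfying \eqref{BRest} on $W\times\GG$ with constant $5\cdot10^4d\,\ell^0$. If $\GG=\R$, the constant $\ell^0$ can be kept. If, in addition, $U$ is closed and $\CC$ is polyhedral, then for every $\eta>0$ there is a polyhedral extension with constant $(1+\eta)\ell^0$.
\end{corollary}
\begin{proof}
Apply the three theorems to $\CC|_U$ with $L=\ell^0/2$.
\end{proof}

In Theorem \ref{t:poly} one cannot take $\eta=0$, and the number of inequalities has to grow as $\eta\to0$.

\begin{example}
Let $\DD=\{0,1\}$, and let $C(0)$, $C(1)$ be the coordinate axes of $\R^2$. Then $W_1(\CC)=\BB$. Suppose that $\BB\subset W_{1+\eta}(\tilde\CC)$ with $0\le\eta\le1/3$. For a unit vector $v$, the point $x=\tilde P(v,1/2)$ is within $(1+\eta)/2$ of both $(v_1,0)$ and $(0,v_2)$. By the parallelogram law,
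\[
\|2x-v\|\le\theta:=\sqrt{2\eta+\eta^2}<1 .
\]
If $\eta=0$, then $x=v/2$ for all unit $v$, so $\tilde C(1/2)$ is the disc $\frac12\BB$.

Let $\eta>0$, and let $\tilde C(1/2)$ be given by $M$ inequalities. Both $x$ and $v-x$ are nonzero and make an angle at most $\arcsin\theta$ with $v$. Either $x$ is one of at most $M$ vertices, or $v-x$ is a positive multiple of one of the $M$ normals. So $2M$ arcs of length $2\arcsin\theta\le\pi\theta$ cover the unit circle, and $M\ge1/\theta\ge(3\eta)^{-1/2}$.
\end{example}

In contrast with Kirszbraun's theorem, Theorem \ref{t:line} fails for two Euclidean parameters.

\begin{example}
Let $\GG=\HH=\R^2$ and $\DD=\{\pm e_1,\pm e_2\}$. Consider the segments
\[
C(\pm e_1)=[(\pm1,0),(0,-\tfrac12)],\qquad C(\pm e_2)=[(0,1),(\pm1,\tfrac12)].
\]
On each of them, $v=(0,2)$ is projected to the first endpoint and $v'=(0,-\frac32)$ to the second. Hence $v,v'\in W_1(\CC)$. If $v,v'\in W_1(\tilde\CC)$, then comparison with $\pm e_1$ forces $\tilde P(v,0)=(0,0)$, and comparison with $\pm e_2$ forces $\tilde P(v',0)=(0,\frac12)$. The second point belongs to $\tilde C(0)$ and is closer to $v$ than the first, which is impossible.
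\end{example}

Finally, a classical obstruction shows that $\dim\GG<\infty$ is needed even for one inequality with nonzero normal.

\begin{example}
Embed $\HH=\ell_2$ linearly and isometrically in $\GG=\ell_\infty$. Let $\DD$ be the closed unit ball of $\HH$, fix $v\in\HH$ with $\|v\|=2$, and put
\[
C(p)=\{x\in\HH\mid\ip{x}{v-p}\le\ip{p}{v-p}\}.
\]
Then $P(v,p)=p$. Suppose that, for some extension, $R=\tilde P(v,\cdot)$ is Lipschitz near $0$. A pointwise weak limit of $kR(\cdot/k)$ along a free ultrafilter on $\mathbb N$ is then a Lipschitz retraction of $\GG$ onto $\HH$. By a theorem of Lindenstrauss \cite{Lin}, a reflexive subspace which is a Lipschitz retract is complemented. But $\ell_2$ is not complemented in $\ell_\infty$.
\end{example}

\section{Conclusion}\label{s:concl}

For finite-dimensional parameters, every moving set satisfying \eqref{BRest} is the restriction of a moving set satisfying such an estimate on the whole space, for the same projected points. For $\DD=\{0,1\}$, Theorem \ref{t:line} says that any two projections at finite uniform distance on a set $W\subset\HH$ are joined by a geodesic of projections.

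Two questions are not settled here. For $d\ge2$ our extension has closed convex values, and we do not know whether a polyhedral moving set always has a polyhedral extension with a controlled factor. We also do not determine the optimal growth of the factor in $d$.

\section{Appendix}

The first lemma is a variant of the constructions in \cite{JLS,LN}. We include a proof because we need the uniform relative bound \eqref{w2}.

\begin{lemma}\label{l:weights}
Let $\DD$ be a nonempty closed proper subset of a $d$-dimensional normed space $\GG$, and let $\delta(p)=\operatorname{dist}(p,\DD)$. There are finitely or countably many points $p_i\in\DD$ and functions $\lambda_i:\GG\setminus\DD\to(0,1]$ with $\sum_i\lambda_i=1$ such that, for $p,p'\notin\DD$,
\begin{gather}
\sum_i\lambda_i(p)\|p_i-p\|^2\le36\,\delta(p)^2,\label{w1}\\
|\log\lambda_i(p')-\log\lambda_i(p)|\le\frac{16d\,\|p'-p\|}{\min\{\delta(p),\delta(p')\}}.\label{w2}
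\end{gather}
\end{lemma}
\begin{proof}
Embed $\GG$ isometrically as a hyperplane in a normed space $X$ of dimension $n=d+1$, so that $\DD$ is a null set in $X$. Let $(p_i)$ be a dense sequence in $\DD$. Let $X_i$ be the Borel set of those $q\in X\setminus\DD$ for which $i$ is the least index with $\|p_i-q\|<2\operatorname{dist}(q,\DD)$. Discard the indices for which $X_i$ is null, and put
\[
k_p(q)=\frac{c_0\,\delta(p)^{n+2}}{(\delta(p)+\|q-p\|)^{2n+2}},\qquad\lambda_i(p)=\int_{X_i}k_p(q)\,dq .
\]
Here $c_0$ is chosen so that $\int_Xk_p=1$; by scaling, it does not depend on $p$. In polar coordinates, with $\mathrm B$ the beta function,
\[
\int_X\Big(1+\frac{\|q-p\|}{\delta(p)}\Big)^2k_p(q)\,dq=\frac{\mathrm B(n,n)}{\mathrm B(n,n+2)}=\frac{2(2n+1)}{n+1}<4 .
\]
For $q\in X_i$ we have $\|p_i-p\|\le3(\delta(p)+\|q-p\|)$, and \eqref{w1} follows. The function $\delta$ is $1$-Lipschitz, and $p\mapsto\delta(p)+\|q-p\|$ is $2$-Lipschitz. Hence, for all $q$,
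\[
|\log k_{p'}(q)-\log k_p(q)|\le\frac{(5n+6)\|p'-p\|}{\min\{\delta(p),\delta(p')\}}.
\]
Since $5n+6\le16d$, this gives \eqref{w2}.
\end{proof}

\begin{lemma}\label{l:pointwise}
Let $F:\GG\to\HH$ satisfy $\limsup_{p'\to p}\|F(p')-F(p)\|/\|p'-p\|\le\ell$ at every $p\in\GG$. Then $F$ is $\ell$-Lipschitz.
\end{lemma}
\begin{proof}
The mapping $F$ is continuous. Let $\ell'>\ell$ and $p_t=(1-t)p_0+tp_1$. There is a largest $t\in[0,1]$ with $\|F(p_t)-F(p_0)\|\le\ell't\|p_1-p_0\|$, and the hypothesis at $p_t$ excludes $t<1$. Let $\ell'\downarrow\ell$.
\end{proof}

\end{document}
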